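# A SHEARER INEQUALITY FOR I-PROJECTIONS ONTO ISOTONIC CONES UNDER UPPER BOUNDS ON ODDS RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a strictly positive probability table with $d$ finite quasi-ordered factors. For a table $h$ and a set $S$ of factors, let $\delta_S(h)$ be the least I-divergence from $h$ to a table whose ratio to $\pi$ is isotonic in the factors of $S$. We prove that $\delta_{\{1,\ldots,d\}}\le\sum_S\alpha_S\delta_S$ for all $h$ and all fractional covers $\alpha$ if and only if no conditional odds ratio of $\pi$ exceeds one. If the odds ratios are bounded above by those of an association model of strength $\rho<1$, the inequality holds with the factor $1/(1-\rho)$, and no smaller factor is valid for all $d$. Under the same condition, the I-projection of $\pi$ under multivariate stochastic order can be computed from one-factor isotonic regressions, with a relative chi-square error bound free of the numbers of levels. Applications to deviances and to testing are given.

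*Key words and phrases:* I-projection, isotonic cone, odds ratio, Shearer's inequality, stochastic order.

## 1. Introduction

Let $X=X_1\times\cdots\times X_d$ be the set of cells of a contingency table, where each $X_r$ is a finite set with a quasi-order $\preceq$, that is, a reflexive and transitive relation. The I-divergence between probability vectors on $X$ is
$$I(p\mid q)=\sum_{x}p(x)\log\{p(x)/q(x)\}.$$
Put $V=\{1,\ldots,d\}$. For $S\subset V$, write $x\preceq_S x'$ if $x_r\preceq x'_r$ for $r\in S$ and $x_r=x_r'$ for $r\notin S$. Let $C_S$ be the cone of functions isotonic for $\preceq_S$. The probability vectors stochastically larger than $h$ in the factors of $S$ form the set
$$D_S(h)=\Big\{p;\ \sum pg\ge\sum hg\ \text{ for all } g\in C_S\Big\}.$$
We drop the subscript when $S=V$, and write $r$ for $\{r\}$.

Gao and Shi (2003) computed I-projections under order constraints by placing an isotonic regression inside iterative scaling, and applied the method to maximum likelihood estimation of ordered odds ratios. The I-projection of $\pi$ onto $D(h)$ for a simple order is a basic case of their problem, and they remarked that partial orders are also admissible. In a multiway table the natural partial order is the product order. The restriction on one simply ordered factor is handled by pooling adjacent violators, but the joint restriction is not. We ask whether the separate restrictions control the joint one, uniformly in the size of the table.

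For a weight $w>0$, let $f^*=P_w(f\mid C_S)$ be the weighted least squares projection of $f$ onto $C_S$. If $B$ is a level set of $f^*$ and $g$ is isotonic on $B$, then $f^*+\varepsilon g1_B$ is isotonic for small $\varepsilon>0$. Hence
$$\sum_{B}w(f-f^*)g\le0. \tag{1.1}$$
In particular, $f^*$ equals the weighted mean of $f$ on $B$. For $f\ge0$ define
$$\delta_S(f,w)=\min_{g\in C_S,\ g\ge0}\sum w\,b(f,g),\qquad b(u,v)=u\log(u/v)-u+v\ge 0. \tag{1.2}$$
This quantity is homogeneous of degree one in each of $f$ and $w$, and it is nondecreasing and concave in $w$. Throughout, $\pi$ is a strictly positive probability vector and $\delta_S(h)=\delta_S(h/\pi,\pi)$. The following duality is classical (Barlow and Brunk (1972), Dykstra and Lemke (1988), Robertson *et al.* (1988)).

LEMMA 1.1. *The unique minimizer in* (1.2) *is $f^*$, and $\delta_S(f,w)=\sum w(f\log f-f^*\log f^*)$. For a probability vector $h$,*
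$$\delta_S(h)=\min_{q/\pi\in C_S}I(h\mid q)=I(h\mid\pi)-\min_{p\in D_S(h)}I(p\mid\pi), \tag{1.3}$$
*and both minima are attained at $\pi P_\pi(h/\pi\mid C_S)$.*

PROOF. By (1.1) we have $\sum wf=\sum wf^*$ and $\sum wf\log f^*=\sum wf^*\log f^*$. We also have $\sum wf\log g\le\sum wf^*\log g$ for nonnegative $g\in C_S$, where zeros are handled by truncating the logarithm and passing to the limit. Therefore
$$\sum w\,b(f,g)\ge\sum w\,b(f,f^*)+\sum w\,b(f^*,g). \tag{1.4}$$
This gives the first assertion and the first equality in (1.3). Now let $f=h/\pi$ and $w=\pi$. Then $\pi f^*\in D_S(h)$ by (1.1), and every $p\in D_S(h)$ satisfies
$$I(p\mid\pi)\ge\sum p\log f^*\ge\sum h\log f^*=I(\pi f^*\mid\pi).\qquad\square$$

A *fractional cover* is a family of numbers $\alpha_S\ge0$ with $\sum_{S\ni r}\alpha_S\ge1$ for every $r$. We study the inequality
$$\delta(h)\le K\sum_S\alpha_S\,\delta_S(h). \tag{1.5}$$
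By (1.3), it bounds the lack of fit of the order-restricted model from above and the value of the I-projection from below.

Two lines of earlier work bear on (1.5). The first concerns the case where all levels of each factor are equivalent, so that $\delta_S$ is a conditional I-divergence. For a product $\pi$, (1.5) with $K=1$ is then a form of Shearer's inequality (Chung *et al.* (1986), Madiman and Tetali (2010)). Versions for weakly dependent $\pi$ are known as block factorization (Caputo and Parisi (2021)). For Ising models under a spectral condition, single-site inequalities were developed by Eldan *et al.* (2022), Anari *et al.* (2022) and Chen and Eldan (2022).

The second line concerns ordered factors with uniform weights. Goldreich *et al.* (2000) and Berman *et al.* (2014) bounded the Hamming and $L_1$ distances to monotonicity by violations along single coordinates. Ferreira Pinto (2024) proved a directed Poincaré inequality on $[0,1]^d$ and noted that the usual tensorization argument does not seem to carry over. The closest result is Theorem 1.10 of Fei and Ferreira Pinto (2025). It is the least squares analogue of (1.5) for binary factors, uniform $\pi$ and singleton sets $S$.

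We prove (1.5) for arbitrary quasi-orders, overlapping sets $S$ and dependent $\pi$, assuming an upper bound on the odds ratios of $\pi$. For partial orders, negative association of any strength is allowed and leaves $K=1$. In the classical inequality, by contrast, the constant is already unbounded for a $2\times2$ table concentrating equally on its two off-diagonal cells.

Section 2 gives the inequality, its converse and its sharpness. Section 3 uses it to compute the I-projection, and Section 4 treats likelihood inference. The proof for positive association is completed in the Appendix.

## 2. The proposed inequality

Fix two factors $r\ne s$, levels $i\preceq i'$ of $X_r$, levels $j\preceq j'$ of $X_s$, and a value $z$ of the remaining factors. The corresponding conditional log odds ratio is
$$\theta=\log\frac{\pi(i,j,z)\,\pi(i',j',z)}{\pi(i',j,z)\,\pi(i,j',z)}.$$
Our condition is that, for some scores $y_r:X_r\to R^m$ and all such choices,
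$$\theta\le\langle y_r(i')-y_r(i),\ y_s(j')-y_s(j)\rangle. \tag{2.1}$$
The right side is the log odds ratio of an association model in the sense of Goodman (1985). Writing $\operatorname{osc}$ for maximum minus minimum, define the strength of the scores by
$$\rho=\max_{|a|=1}\ \frac14\sum_{r=1}^d\big(\operatorname{osc}\langle a,y_r\rangle\big)^2. \tag{2.2}$$

If no odds ratio exceeds one, zero scores give $\rho=0$. For $X_r=\{-1,1\}$, suppose that $\theta\le4J_{rs}$, where $J$ is the Gram matrix of vectors $L_1,\ldots,L_d$. Then the scores $y_r(\pm1)=\pm L_r$ give $\rho=\|J\|$, the largest eigenvalue of $J$. Since (2.1) is an inequality, $\pi$ may have interactions of any order.

THEOREM 2.1. *If $\pi$ satisfies* (2.1) *with $\rho<1$, then for every probability vector $h$ and every fractional cover $\alpha$,*
$$(1-\rho)\,\delta(h)\le\sum_S\alpha_S\,\delta_S(h). \tag{2.3}$$

*Remark 1.* Shearer's inequality is usually deduced from submodularity, but $S\mapsto\delta_S$ need not be submodular. Take uniform weights on $\{0,1\}^3$ and list $(x_1,x_3)$ in the order $00,10,01,11$. Let $f=(6,4,0,6)$ for $x_2=0$ and $f=(5,5,0,6)$ for $x_2=1$. The projection onto $C_1$ is $(5,5,0,6)$ in both layers, so $\delta_{\{1,2\}}=\delta_1$. The projection onto $C_{\{1,3\}}$ has layers $(3,4,3,6)$ and $(2.5,5,2.5,6)$, and is not in $C$. Hence $\delta+\delta_1>\delta_{\{1,2\}}+\delta_{\{1,3\}}$.

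We shall instead construct a submodular function that lies below $\delta_S$ and agrees with it at $S=V$. Let $H$ denote Shannon entropy. Exchanging coordinates between two points was used by Ollivier and Villani (2012), and entropic couplings by Samson (2022), in work on discrete curvature. The next lemma combines these two ideas.

LEMMA 2.1. *Let $p\in D(h)$. There are random cells $\xi\preceq\eta$ with laws $h$ and $p$ such that, for the hybrid cells $\zeta^S=(\eta_S,\xi_{V\setminus S})$, the function $S\mapsto H(\zeta^S)$ is submodular.*

PROOF. By Strassen (1965), $p\in D(h)$ implies that some joint law with marginals $h$ and $p$ is supported on $\{\xi\preceq\eta\}$. Among these laws choose one that maximizes $H(\xi,\eta)$.

Fix $S$ and put $T=V\setminus S$. Form a second joint law by drawing $\zeta^S$ first, and then drawing $\xi_S$ and $\eta_T$ independently from their conditional laws given $\zeta^S$. This preserves the laws of $(\xi,\eta_S)$ and $(\xi_T,\eta)$. It therefore preserves both marginals and the law of every pair $(\xi_r,\eta_r)$, so the second law is also admissible. Its entropy is
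$$H(\xi,\eta_S)+H(\xi_T,\eta)-H(\zeta^S),$$
which is at least $H(\xi,\eta)$ by subadditivity of conditional entropy. Maximality forces equality. Thus, for every $S$,
$$H(\zeta^S)=H(\xi,\eta_S)+H(\xi_{V\setminus S},\eta)-H(\xi,\eta).$$
Joint entropy is submodular, and complementation preserves submodularity. Hence the right side is submodular in $S$. $\square$

LEMMA 2.2. *Suppose that $\theta\le0$ for all conditional log odds ratios of $\pi$. For each $h$ there are $c_1,\ldots,c_d\ge0$ such that*
$$\sum_{r=1}^dc_r=\delta(h),\qquad\sum_{r\in S}c_r\le\delta_S(h)\quad\text{for all }S.$$
*Consequently* (2.3) *holds with $\rho=0$.*

PROOF. Apply Lemma 2.1 to the I-projection $p$ of $\pi$ onto $D(h)$, and let $h^S$ be the law of $\zeta^S$. Put
$$R(S)=I(h\mid\pi)-I(h^S\mid\pi)=I(h\mid\pi)+H(\zeta^S)+E\log\pi(\zeta^S).$$
For fixed $\xi\preceq\eta$, each mixed second difference of $S\mapsto\log\pi(\zeta^S)$ is one of the numbers $\theta$. So $R$ is submodular, and $R(\emptyset)=0$. Since $\xi\preceq_S\zeta^S$, we have $h^S\in D_S(h)$, and (1.3) gives
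$$R(S)\le\delta_S(h)\le\delta(h)=R(V).$$

Let $V_r=\{1,\ldots,r\}$ and $c_r=R(V_r)-R(V_{r-1})$. These numbers sum to $\delta(h)$. For $r\in S$, submodularity yields
$$0\le R(V)-R(V\setminus\{r\})\le c_r\le R(S\cap V_r)-R(S\cap V_{r-1}).$$
Summing over $r\in S$ gives $\sum_{r\in S}c_r\le R(S)\le\delta_S(h)$. Finally,
$$\sum_S\alpha_S\delta_S(h)\ge\sum_rc_r\sum_{S\ni r}\alpha_S\ge\delta(h).\qquad\square$$

The passage from Lemma 2.2 to Theorem 2.1 is made in the Appendix.

Let $\|f\|^2=\sum\pi f^2$, and let $\operatorname{dist}$ be the corresponding distance.

COROLLARY 2.1. *Under the assumptions of Theorem* 2.1, *every real function $f$ satisfies*
$$(1-\rho)\operatorname{dist}^2(f,C)\le\sum_S\alpha_S\operatorname{dist}^2(f,C_S).$$

PROOF. Projection commutes with adding a constant $c$, and $2c\,b(c+u,c+v)\to(u-v)^2$ as $c\to\infty$. Hence $2c\,\delta_S(f+c,\pi)\to\operatorname{dist}^2(f,C_S)$. Now use (2.3) and homogeneity. $\square$

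THEOREM 2.2. (i) *If $\delta(h)\le\sum_r\delta_r(h)$ for all $h$, then no conditional odds ratio of $\pi$ exceeds one.*

(ii) *Let $0\le\rho<1$ and $\kappa>1-\rho$. For all large $d$ there is a $\pi$ on $\{-1,1\}^d$ satisfying* (2.1) *with strength $\rho$, and an $h$ with $\kappa\,\delta(h)>\sum_r\delta_r(h)$.*

PROOF. (i) Let $f\ge0$ depend on $x_r$ only. Then $\delta_s(f,\pi)=0$ for $s\ne r$, so $\delta(f,\pi)\le\delta_r(f,\pi)$. By the uniqueness in Lemma 1.1, $P_\pi(f\mid C_r)=P_\pi(f\mid C)$. Thus $P_\pi(f\mid C_r)$ is isotonic in the vector $z$ of the other factors. We use this for two choices of $f$.

First let $A$ be a class of equivalent levels of $X_r$. Take $f$ arbitrary in $[1,2]$ on $A$, equal to $3$ strictly above $A$, and $0$ elsewhere. On $A$ the projection is the conditional mean of $f$ given $x_r\in A$ and $z$. We may also replace $f$ by $3-f$ on $A$. It follows that the conditional law on $A$ is the same at $z$ and $z'$ whenever $z\preceq z'$.

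Next let $A'$ be a class immediately above $A$. Take $f=2$ on $A$, $f=1$ on $A'$, $f=3$ on the other levels above $A$, and $f=0$ elsewhere. The projection pools $A$ with $A'$ and changes nothing else. The pooled value is $1+\pi(A,z)/\pi(A\cup A',z)$, so $\pi(A',z)/\pi(A,z)$ is antitonic in $z$.

Combining these two facts along a chain of classes, we find that $\pi(i',z)/\pi(i,z)$ is antitonic in $z$ whenever $i\preceq i'$. This says that $\theta\le0$.

(ii) Put $M=\sum_rx_r$ and $\pi\propto\exp\{\rho M^2/(2d)\}$. The scores $y_r=(\rho/d)^{1/2}x_r$ satisfy (2.1) with equality and have strength $\rho$. Since $\pi$ is log-supermodular, isotonic functions are nonnegatively correlated (Fortuin *et al.* (1971)). As $E_\pi M=0$, this gives $P_\pi(-M\mid C)=0$, so $\operatorname{dist}^2(-M,C)=E_\pi M^2$. Also $x_r-M\in C_r$, so $\operatorname{dist}^2(-M,C_r)\le1$. If $\kappa\delta\le\sum_r\delta_r$ for all $h$, the limit used in Corollary 2.1 therefore gives $\kappa\le d/E_\pi M^2$.

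Under the uniform law, $W=M/\sqrt d$ is asymptotically standard normal and $Ee^{tW^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$. By uniform integrability,
$$E_\pi M^2/d=E\big(W^2e^{\rho W^2/2}\big)\big/Ee^{\rho W^2/2}\to1/(1-\rho).$$
This contradicts $\kappa>1-\rho$ for large $d$. $\square$

Lemma 2.2 and Theorem 2.2(i) together characterize the tables $\pi$ for which (1.5) holds with $K=1$.

## 3. The proposed algorithm

Let $f=h/\pi$ and $f^*=P_\pi(f\mid C)$, so that $p^*=\pi f^*$ is the I-projection of $\pi$ onto $D(h)$. Dykstra and Robertson (1982) computed $f^*$ by repeated one-factor regressions. We use a parallel version with the acceleration of Beck and Teboulle (2009); see also Chambolle and Pock (2015). The iteration is standard, but its known error bound involves the size of the optimal multipliers. Theorem 2.1 bounds that size independently of the numbers of levels.

*Algorithm.* Start from $u_r^{(0)}=v_r^{(1)}=0$ for $r=1,\ldots,d$, and $t_1=1$.

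Step($n$): for each $r$, compute
$$a_r=v_r^{(n)}+\frac1d\Big(f-\sum_sv_s^{(n)}\Big),\qquad u_r^{(n)}=a_r-P_\pi(a_r\mid C_r),$$
$$t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\qquad v_r^{(n+1)}=u_r^{(n)}+\frac{t_n-1}{t_{n+1}}\big(u_r^{(n)}-u_r^{(n-1)}\big).$$
Put $p^{(n)}=\pi\,(f-\sum_ru_r^{(n)})$. This vector sums to one, although it may have negative entries.

THEOREM 3.1. *If $\pi$ satisfies* (2.1) *with $\rho<1$, then for every $h$ and $n\ge1$,*
$$\sum_x\frac{(p^{(n)}-p^*)^2}{\pi}\le\frac{4d}{(1-\rho)(n+1)^2}\sum_x\frac{(h-p^*)^2}{\pi}.$$

PROOF. Use the inner product of $\|\cdot\|$, and let $C_S^\circ$ be the polar cone of $C_S$. The convex conjugate of $\frac12\operatorname{dist}^2(\cdot,C_S)$ is $\frac12\|u\|^2$ on $C_S^\circ$ and $+\infty$ elsewhere. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained. Take conjugates in Corollary 2.1 for the cover by singletons, and evaluate at $f-f^*\in C^\circ$. We obtain $u_r^*\in C_r^\circ$ with
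$$\sum_ru_r^*=f-f^*,\qquad\sum_r\|u_r^*\|^2\le\frac{\|f-f^*\|^2}{1-\rho}. \tag{3.1}$$

Let $Q(u)=\frac12\|f-\sum_ru_r\|^2$ on $\prod_rC_r^\circ$. Since $\langle f^*,f-f^*\rangle=0$ and $\langle f^*,u_r\rangle\le0$,
$$Q(u)-Q(u^*)\ge\tfrac12\Big\|f-\sum_ru_r-f^*\Big\|^2. \tag{3.2}$$
So $u^*$ is a minimizer. The gradient of $Q$ has Lipschitz constant $d$, and the algorithm is the accelerated projected gradient method with step $1/d$. Its standard bound (Beck (2017), Theorem 10.34) is
$$Q(u^{(n)})-Q(u^*)\le\frac{2d\sum_r\|u_r^*\|^2}{(n+1)^2}.$$
Combining this with (3.1) and (3.2) proves the theorem. $\square$

## 4. Application to maximum likelihood estimation

Consider the following models, each with $n$ observations in total.

(a) The counts on $X$ are multinomial with probabilities $\pi g$, where $\pi$ is known. The parameter is $g$.

(b) At each $x$ there is an independent binomial count with $n\pi(x)$ trials. The parameter is the success probability.

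(c) At each stratum $x$ there is a $2\times2$ table with $n\pi(x)$ observations, and the parameter is its odds ratio. All strata have the same positive row proportions and the same positive column proportions, as when both variables are split at their medians within strata.

Let $G_S^2$ be the deviance, relative to the saturated model, of the hypothesis that the parameter is isotonic in the factors of $S$.

THEOREM 4.1. *If $\pi$ satisfies* (2.1) *with $\rho<1$, then in each of* (a), (b) *and* (c), *for all data and every fractional cover $\alpha$,*
$$\max_SG_S^2\le G_V^2\le\frac1{1-\rho}\sum_S\alpha_SG_S^2.$$

PROOF. The first inequality holds because the hypotheses are nested. In (a), $G_S^2=2n\delta_S(\hat p)$, where $\hat p$ is the observed table of proportions, so Theorem 2.1 applies directly.

In (b), let $f$ and $g$ be the observed and fitted success proportions. In (c), the likelihood for fixed odds ratios is maximized by the tables with the observed margins (compare Lemmas 3.1 and 3.2 of Gao and Shi (2003)). Here let $f$ and $g$ be the observed and fitted proportions of the $(2,2)$ cell within strata. The odds ratio is the same strictly increasing function of $g$ in every stratum.

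In both cases the restriction is $g\in C_S$, and $G_S^2/(2n)$ is the minimum of a sum of two or four terms
$$\sum_x\pi\,b(c\pm f,\ c\pm g),$$
where the constants $c$ do not depend on $x$. By Lemma 1.1, $g=P_\pi(f\mid C_S)$ minimizes all these terms at once. A term with a plus sign then equals $\delta_S(c+f,\pi)$. A term with a minus sign equals $\delta_S(c-f,\pi)$ for the reversed orders. Reversing all the orders leaves (2.1) unchanged, so Theorem 2.1 applies to each term. $\square$

The hypothesis in (a) can also be tested without visiting the whole table. Suppose that we may sample from the unknown law $h$, and from the conditional law of one factor given the others at a sampled cell. For uniform $\pi$ on $\{-1,1\}^d$ and total variation distance, Chakrabarty *et al.* (2025) showed that a number of samples nearly linear in $d$ is necessary and sufficient. We extend their upper bound, up to logarithmic factors, to I-divergence, general factors and dependent $\pi$. A *line in direction $r$* is a set of cells obtained by fixing all factors except the $r$-th.

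THEOREM 4.2. *Suppose that $\pi$ satisfies* (2.1) *with $\rho<1$, and that its conditional probabilities on every line are at least $\beta>0$. Let $0<\varepsilon\le1/2$ and $N=d/\{(1-\rho)\varepsilon\}$. Then $\delta(h)=0$ can be distinguished from $\delta(h)\ge\varepsilon$, with both error probabilities below $1/3$, from $O(N\beta^{-1}\log^3(N/\beta))$ such samples.*

PROOF. Draw $r$ uniformly and $x$ from $h$. On the line through $x$ in direction $r$, let $\phi$ be the ratio of the conditional laws of $h$ and $\pi$, and put
$$v=\max_{i\preceq j}\big(\sqrt{\phi_i}-\sqrt{\phi_j}\big)\in[0,\beta^{-1/2}].$$
Under the null hypothesis $v=0$. In general, $g_j=\max_{i\preceq j}\phi_i$ is isotonic, and
$$b(\phi_j,g_j)=\int_{\phi_j}^{g_j}\Big(1-\frac{\phi_j}t\Big)dt\le2\int_{\phi_j}^{g_j}\Big(1-\sqrt{\phi_j/t}\Big)dt=2\big(\sqrt{g_j}-\sqrt{\phi_j}\big)^2\le2v^2.$$
Thus $\sum_r\delta_r(h)\le2d\,Ev^2$, and Theorem 2.1 gives $Ev^2\ge1/(2N)$ under the alternative.

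Let $e_0,\ldots,e_{J-1}$ be the numbers $2^l/(4N)$, $l\ge0$, that do not exceed $1/\beta$. Since $v^2\le e_0+\sum_l2e_l1\{v^2\ge e_l\}$, under the alternative some $l$ has $\Pr(v^2\ge e_l)\ge1/(8NJe_l)$.

For each $l$, draw $\lceil16NJe_l\rceil$ lines. On each of them, estimate every $\sqrt{\phi_i}$ to within $\sqrt{e_l}/5$, and reject if the estimated $v$ exceeds $\sqrt{e_l}/2$. By the Chernoff bound, a proportion $\hat q$ based on $k$ trials satisfies $\Pr(|\sqrt{\hat q}-\sqrt q|\ge t)\le2e^{-kt^2}$. A line has at most $1/\beta$ cells, so $O(\log(N/\beta)/(\beta e_l))$ samples per line make all the estimates accurate with probability at least $0.9$. Each error probability is then at most $0.1+e^{-2}$. Summing over the $J=O(\log(N/\beta))$ values of $l$ gives the sample size. $\square$

## 5. Discussions

The inequality reduces the joint order restriction to restrictions on smaller sets of factors. The constant is one exactly when $\pi$ has no positive conditional association between comparable levels. This covers balanced and proportional designs, and also antiferromagnetic Ising tables on any graph at any temperature.

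Three limitations remain. The factor $1/(1-\rho)$ is optimal over the class (2.1), but we have not found the best constant for a given positively associated table. The proof of Theorem 4.1(c) uses the common margins. Finally, we have treated stochastic order on the cells themselves, and not the general coefficient matrices allowed by Gao and Shi (2003).

## Appendix

We write $\pi$ as a Gaussian mixture of weights covered by Lemma 2.2 and follow the best constant along the heat flow. This scheme comes from the stochastic localization arguments of Eldan *et al.* (2022) and Chen and Eldan (2022). The new difficulty is that the level sets of the isotonic regression move with the weights, so a concentration bound is needed on each set that can occur. Lemma A.2 obtains it by adapting the Herbst argument (see Ledoux (2001)) to stochastically ordered laws.

Put $y(x)=\sum_ry_r(x_r)$. In Lemmas A.1 and A.2, $w>0$ is a weight such that
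$$\delta(F,w)\le K\sum_r\delta_r(F,w)\quad\text{for all }F>0. \tag{A.1}$$
Write $F_A$ for the $w$-mean of $F$ on $A$. A set $A$ is *order-convex* if $x\preceq x'\preceq x''$ and $x,x''\in A$ imply $x'\in A$. Call a nonempty set $A$ a *block of $F$* if it is order-convex and $\sum_Aw(F-F_A)g\le0$ for every $g$ isotonic on $A$. By (1.1), the level sets of the isotonic regression of $F$, on $X$ or on any order-convex subset, are blocks of $F$.

LEMMA A.1. *Let $F$ be a positive multiple of $\exp\{\tau\langle a,y\rangle\}$, where $|a|=1$. If $A$ is a block of $F$, then*
$$\sum_AwF\log(F/F_A)\le\tfrac12K\rho\tau^2\sum_AwF.$$

PROOF. Let $A^+$ be the set of cells outside $A$ that lie above some cell of $A$. By order-convexity, both $A^+$ and $A\cup A^+$ are upper sets. Define $\tilde F$ to be $F$ on $A$, $\max F$ on $A^+$, and $\min F$ elsewhere. Every $g\in C$ is isotonic on $A$, so the calculation (1.4), carried out on $A$, gives
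$$\delta(\tilde F,w)\ge\sum_AwF\log(F/F_A).$$

Fix $r$. On each line $L$ in direction $r$ that meets $A$, replace $\tilde F$ on $A\cap L$ by $F_{A\cap L}$. The resulting function belongs to $C_r$, and hence
$$\delta_r(\tilde F,w)\le\sum_L\sum_{A\cap L}wF\log(F/F_{A\cap L}).$$
For probability vectors $q_s\propto q_0e^{su}$ one has
$$I(q_1\mid q_0)=\int_0^1s\operatorname{Var}_{q_s}(u)\,ds\le(\operatorname{osc}u)^2/8.$$
Applying this on each $A\cap L$ with $u=\log F$, we obtain
$$\delta_r(\tilde F,w)\le\frac{\tau^2}8\big(\operatorname{osc}\langle a,y_r\rangle\big)^2\sum_AwF.$$
Sum over $r$ and use (A.1) and (2.2). $\square$

LEMMA A.2. *Let $B$ be a block of a function $f>0$. Let $\mu$ and $\nu$ be the probability vectors on $B$ proportional to $w$ and $wf$. Then*
$$|E_\nu y-E_\mu y|^2\le2K\rho\,I(\nu\mid\mu).$$

PROOF. Fix a unit vector $a$ and put $\ell=\langle a,y-E_\mu y\rangle$. Let $\mathcal N$ be the compact set of probability vectors $q$ on $B$ such that $E_qg\le E_\mu g$ for all $g$ isotonic on $B$. Since $B$ is a block of $f$, we have $\nu\in\mathcal N$. Define
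$$\Lambda(\tau)=\max_{q\in\mathcal N}\{\tau E_q\ell-I(q\mid\mu)\}.$$

Let $F=e^{\tau\ell}$, let $F^*$ be its isotonic regression on $B$ with weight $\mu$, and put $q_\tau=\mu F/F^*$. Each level set $A$ of $F^*$ is a block of $F$. Therefore $q_\tau(A)=\mu(A)$ and $q_\tau\in\mathcal N$. For $q\in\mathcal N$,
$$\tau E_q\ell-I(q\mid\mu)=E_q\log F^*-I(q\mid q_\tau)\le E_\mu\log F^*,$$
with equality exactly when $q=q_\tau$. The maximizer is thus unique, so $\Lambda$ is differentiable with $\Lambda'(\tau)=E_{q_\tau}\ell$. In particular, $\Lambda(0)=\Lambda'(0)=0$.

Apply Lemma A.1 to each level set $A$ of $F^*$, divide by $F_A\sum_Bw$, and sum over $A$. This gives
$$\tau\Lambda'(\tau)-\Lambda(\tau)=I(q_\tau\mid\mu)\le\tfrac12K\rho\tau^2.$$
Hence $(\Lambda/\tau)'\le K\rho/2$, and so $\Lambda(\tau)\le K\rho\tau^2/2$ for $\tau>0$. It follows that
$$\tau E_\nu\ell\le I(\nu\mid\mu)+\tfrac12K\rho\tau^2.$$
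Optimizing over $\tau$ and $a$ proves the lemma. $\square$

For $0\le t\le1$ and $z\in R^m$, define
$$w_{t,z}(x)=\pi(x)\exp\{\tfrac12(t-1)|y(x)|^2+\langle z,y(x)\rangle\}.$$
Then $w_{1,0}=\pi$, and a standard normal vector $Z$ satisfies
$$Ew_{0,\,z+\sqrt tZ}=w_{t,z}. \tag{A.2}$$
The mixed second difference of $|y|^2/2$ in two factors is the right side of (2.1), and that of $\langle z,y\rangle$ is zero. So no conditional odds ratio of $w_{0,z}$ exceeds one, and by homogeneity Lemma 2.2 applies to $w_{0,z}$.

Let $K(t)$ be the least $K\ge1$ for which (A.1) holds with $w=w_{t,z}$ for every $z$. Then $K(0)=1$. With $c=\max|y|^2/2$, we have $w_{t,z}\le w_{t',z}\le e^{c(t'-t)}w_{t,z}$ for $t\le t'$. Since $\delta_S$ is monotone and homogeneous in the weight, $K(t')\le e^{c|t'-t|}K(t)$ for all $t$ and $t'$. Thus $K(t)$ is finite and continuous.

LEMMA A.3. *Fix $f>0$ and let $\Phi(t,z)=\delta(f,w_{t,z})$. Then $\Phi$ has locally Lipschitz first derivatives. The function and its derivatives up to order two grow at most exponentially in $|z|$. With $\Delta_z$ denoting the Laplacian,*
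$$\partial_t\Phi-\tfrac12\Delta_z\Phi\le\rho K(t)\Phi\quad\text{almost everywhere.}$$

PROOF. Write $w=w_{t,z}$ and $f^*=P_w(f\mid C)$. This is the unique minimizer in (1.2) over the compact set $C\cap[\min f,\max f]^X$. Hence $f^*$ is continuous in $(t,z)$, and the envelope theorem gives
$$\partial_t\Phi=\tfrac12\sum w|y|^2b(f,f^*),\qquad\nabla_z\Phi=\sum w\,y\,b(f,f^*). \tag{A.3}$$

For a partition $\mathcal B$ of $X$, let $f^{\mathcal B}$ be the function obtained by averaging $f$ on each part with weight $w$. It is smooth in $(t,z)$. Its first derivatives are covariances of $f$ with $|y|^2/2$ or $y$, so they are bounded. At each $(t,z)$, the continuous function $f^*$ equals one of the finitely many $f^{\mathcal B}$, and it is therefore Lipschitz. The assertions on regularity and growth now follow from (A.3).

Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. So at almost every $(t,z)$ we may differentiate $f^*$ with its partition into level sets held fixed. For a level set $B$, define $\mu_B$ and $\nu_B$ as in Lemma A.2, and put
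$$m_B=\sum_Bwf,\qquad v_B=E_{\nu_B}y-E_{\mu_B}y.$$
On $B$ we have $\nabla_z\log f^*=v_B$, and hence $\nabla_zb(f,f^*)=(f^*-f)v_B$. Also $\sum_Bwy(f^*-f)=-m_Bv_B$. Taking the divergence in (A.3) and using Lemma A.2, we get
$$\partial_t\Phi-\tfrac12\Delta_z\Phi=\tfrac12\sum_Bm_B|v_B|^2\le\rho K(t)\sum_Bm_BI(\nu_B\mid\mu_B)=\rho K(t)\Phi.\qquad\square$$

PROOF OF THEOREM 2.1. Fix $f>0$, $z\in R^m$ and $0<T\le1$, and put
$$\psi(t)=E\Phi\big(t,\ z+\sqrt{T-t}\,Z\big),\qquad\Gamma(T)=\exp\Big\{\rho\int_0^TK(t)\,dt\Big\}.$$
The function $\psi$ is continuous on $[0,T]$ and continuously differentiable on $(0,T)$. Differentiate the Gaussian density and integrate by parts, as the regularity in Lemma A.3 permits. For almost every $t$,
$$\psi'(t)=E\big(\partial_t\Phi-\tfrac12\Delta_z\Phi\big)\big(t,\ z+\sqrt{T-t}\,Z\big)\le\rho K(t)\psi(t).$$
Thus $\psi(T)\le\Gamma(T)\psi(0)$.

Let $\alpha$ be any fractional cover. By Lemma 2.2, concavity in the weight, and (A.2),
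$$\psi(0)\le\sum_S\alpha_S\,E\delta_S\big(f,w_{0,z+\sqrt TZ}\big)\le\sum_S\alpha_S\,\delta_S(f,w_{T,z}).$$
Therefore
$$\delta(f,w_{T,z})\le\Gamma(T)\sum_S\alpha_S\,\delta_S(f,w_{T,z}). \tag{A.4}$$

For the cover by singletons, (A.4) says that $K(T)\le\Gamma(T)$. Consequently $\Gamma'=\rho K\Gamma\le\rho\Gamma^2$. Since $\Gamma(0)=1$, we obtain $1/\Gamma(1)\ge1-\rho$. Now take $T=1$, $z=0$ and $f=h/\pi$ in (A.4). This proves (2.3) for $h>0$. By Lemma 1.1, each $\delta_S(h)$ is continuous in $h$, so (2.3) holds for every $h$. $\square$
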